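# Lower Bounds for Polynomial Constraints in Causal Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal Bayesian network whose hidden variables have fixed domains imposes polynomial constraints on its interventional distributions. We determine how large the simplest constraint that does not follow from the linear ones can be. For a fixed graph and $N$ probabilities, if such a constraint exists, then there is one with degree $2^{O(N)}$ and $2^{O(N^2)}$ terms. We show that the two arms of a single experiment attain both bounds, in a network with one binary hidden variable and five observed variables, one of which has a growing domain. We compute the ideal of this network exactly and exhibit violations that take exponentially many samples to detect. For $n$ binary observed variables and one binary hidden variable, the worst case is degree $2^{\Theta(2^n)}$ and $2^{\Theta(4^n)}$ terms. We also show that c-components of size two or three do not make implicitization tractable when their parents have large domains.

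## 1 Introduction

A causal Bayesian network (BN) predicts the outcomes of many experiments from one set of mechanisms [Pearl, 2000]. The predicted distributions are therefore related, and the relations can be used to test the network. When all variables have given finite domains, the equality relations form a polynomial ideal, which can be computed by *implicitization* [Geiger and Meek, 1998, Garcia *et al.*, 2005].

[Kang and Tian, 2007] brought this method to interventional distributions. They quote a generic cost that is singly exponential in the number of parameters. They reduce the cost by decomposing the network into c-components, and conclude that the problem is feasible when the c-components are small and contain no edges. They leave the structure of the constraints, and the design of tests based on them, as open problems. Later work treats interventions without hidden variables [Duarte and Solus, 2020], hidden variables with unrestricted domains [Evans, 2018], and further consequences of restricted domains [Zjawin *et al.*, 2021].

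Complicated constraints are known to occur in graphical models. [Cueto *et al.*, 2010] found a hidden variable model that is a hypersurface of degree 110. [Geiger *et al.*, 2006] and [De Loera and Onn, 2006] showed that log-linear models can need *some* generators of very high degree. A single violated constraint refutes a model, however, so we ask for bounds on *every* constraint. The bounds of this kind that we know for graphical models are much smaller. For a table with $N$ entries, the degree bound of [Kahle, 2010] is at most $N$. [Draisma *et al.*, 2023] showed that every nonzero polynomial vanishing on matrices of rank $r$ has at least $(r+1)!$ terms. This gives $2^{\Omega(\sqrt N\log N)}$ terms for a hidden variable with about $\sqrt N$ states. Exponential degree is familiar for general elimination problems [Castro *et al.*, 2003, Kayal, 2009], where the polynomial map can be chosen freely.

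We consider two ways in which one might hope to improve the results of Kang and Tian.

(i) *Finding one simple constraint.* We might give up on the whole ideal and look for one constraint that is small, perhaps in better coordinates.

(ii) *Relying on small c-components.* We might expect the decomposition to give a polynomial-time method, perhaps for any set of experiments.

For (i), we give a network with one binary hidden variable and two interventional distributions, with $N=16m$ entries in all. Apart from normalization, its ideal has one generator, of degree $(8m+2)4^{m-1}$. Every constraint that does not follow from normalization has more than $2^{(m-1)(m-2)}$ terms. This bound survives any change of coordinates made separately for the two distributions. Both bounds are optimal for a fixed graph, up to the constant in the exponent.

For (ii), we obtain bounds of the same order with c-components of size at most two, a ternary hidden variable and a selected set of experiments. When all experiments are available, a c-component of size three with a binary hidden variable can force superpolynomially many generators. Both examples use parents with large domains.

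## 2 Preliminaries and Problem Statement

### 2.1 Causal Bayesian Networks and Their Constraints

Let $G$ be a causal BN with observed variables $V$ and mutually independent hidden root variables $U_1,\ldots,U_{n'}$, all with fixed finite domains. Setting $T\subset V$ to $t$ gives, for $v$ consistent with $t$,

$$P_t(v)=\sum_u\prod_{V_i\notin T}P(v_i\mid pa_i,u^i)\prod_jP(u_j),\tag{1}$$

where $pa_i$ and $u^i$ are the values of the observed and hidden parents of $V_i$. A *c-component* is a connected component of the graph on $V$ that joins variables with a common hidden parent.

Let $\boldsymbol P_{intv}$ be a set of interventional distributions, and let $\boldsymbol P_*$ be the set of all of them. Each entry of each member of $\boldsymbol P_{intv}$ is represented by a *joint space parameter* $p^t_v$. These form a set $J$ of size $N$. The free entries of the tables on the right of (1) form the set $M$ of *model parameters*. Equation (1) defines a ring homomorphism $\Psi:\mathbb R[J]\to\mathbb R[M]$, and a *constraint* is a member of $\ker(\Psi)$. A constraint vanishes for all real values of the model parameters, whether or not they are probabilities.

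Let $L$ be the ideal generated by the constraints of degree one, such as the normalizations $\sum_vp^t_v-1$. A constraint is *nontrivial* if it is not in $L$.

### 2.2 The Rank of a Function

The *rank* of a real function $h(x;y)$ is the least $k$ for which

$$h(x;y)=\sum_{i=1}^k\varphi_i(x)\psi_i(y)\tag{2}$$

with arbitrary functions $\varphi_i,\psi_i$. It is infinite if there is no such $k$. This is a standard measure in algebraic complexity [Nisan, 1991]. For any division of its variables into two sides, a polynomial has at least as many terms as its rank.

The rank is at most $k$ exactly when all determinants $\det[h(x_i;y_j)]$ of order $k+1$ vanish. So the property of having rank at most $k$ is preserved by pointwise limits, and by substitutions made separately on the two sides.

For $a=(a_0,\ldots,a_r)$ and $b=(b_0,\ldots,b_r)$, put

$$\Pi_r(a;b)=\prod_{S,S'\subseteq\{1,\ldots,r\}}\Big(a_0+\sum_{i\in S}a_i-b_0-\sum_{i\in S'}b_i\Big).\tag{3}$$

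Our bounds on the number of terms come from the following lemma, in which $\xi$ and $\eta$ are further lists of variables, possibly empty.

**Lemma 1** *Let $r\ge1$, and let $H(a,\xi;b,\eta)$ be a polynomial with $H(a,0;b,0)=\Pi_r(a;b)$. Then every nonzero polynomial multiple of $H$ has rank greater than $2^{r(r-1)}$.*

The proof is in Appendix A. The strategy of handling all multiples by passing to extremal terms follows [Forbes *et al.*, 2016] and [Andrews and Forbes, 2022].

### 2.3 Problem

We ask for the least degree and the least number of terms of a nontrivial constraint. A standard dimension count, given in Appendix B, provides upper bounds.

**Proposition 1** *Suppose that $G$ has $g\ge2$ vertices, counting hidden ones, and imposes a nontrivial constraint on $\boldsymbol P_{intv}$.*

*(i) Some nontrivial constraint has degree at most $Ng^{N-1}$ and $g^{O(N^2)}$ terms.*

*(ii) If $G$ has $n$ binary observed variables and one binary hidden variable, then some nontrivial constraint has degree $2^{O(2^n)}$ and $2^{O(4^n)}$ terms.*

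We will show that (i) is tight for fixed $g\geq 6$ and that (ii) is tight, up to the constants in the exponents.

## 3 Causal Bayesian Network with One Binary Hidden Variable

For $m\ge2$, the network $G_m$ has a treatment $X\in\{1,2\}$, a mediator $Z\in\{1,\ldots,m\}$, outcomes $Y_1,Y_2,Y_3\in\{0,1\}$ and a hidden variable $U\in\{1,2\}$. Its edges are

$$X\to Z\leftarrow U,\qquad X\to Y_i,\quad Z\to Y_i,\quad U\to Y_i\qquad(i=1,2,3).$$

We take $\boldsymbol P_{intv}=\{P_{X=1}(v),P_{X=2}(v)\}$ and call these distributions the two *arms*. There are $N=16m$ joint space parameters and $16m-2$ model parameters.

### 3.1 One Interventional Distribution

For fixed $x$ and $z$, the numbers $P_x(z,y_1,y_2,y_3)$ form a $2\times2\times2$ table, which we call a *block*. By (1), a block has the form

$$p=\alpha A+\beta B.\tag{4}$$

Here $\alpha=P(U=1)P(z\mid x,U=1)$ and $\beta=P(U=2)P(z\mid x,U=2)$. The tables $A$ and $B$ are product distributions on $\{0,1\}^3$, with means $A^{(i)}$ and $B^{(i)}$. We write

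$$s=\alpha+\beta,\qquad\delta=\alpha-\beta,\qquad e=\prod_{i=1}^3\big(A^{(i)}-B^{(i)}\big).$$

We call $(s,\delta,A,B)$ the *data* of the block. They are *positive* if $|\delta|<s$ and all six means lie in $(0,1)$.

Two classical polynomials recover $\delta$ up to sign; see [Sturmfels and Zwiernik, 2013]. For any table $p$, let $s$ be its total, and let $\mu_S$ be the sum of the entries with $y_i=1$ for all $i\in S$. The first polynomial is the homogenized third central moment

$$K(p)=s^2\mu_{123}-s(\mu_1\mu_{23}+\mu_2\mu_{13}+\mu_3\mu_{12})+2\mu_1\mu_2\mu_3.$$

The second is Cayley's hyperdeterminant $\Delta(p)$, the discriminant of the quadratic form $\det(\lambda_0p_{0\cdot\cdot}+\lambda_1p_{1\cdot\cdot})$. It is an irreducible quartic [Gelfand *et al.*, 1994].

**Lemma 2** *The Jacobian determinant of the map $(s,\delta,A,B)\mapsto p$ is not identically zero. Every table of the form (4) satisfies*

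$$K=-\alpha\beta e\,\delta,\qquad\Delta=(\alpha\beta e)^2,\qquad K^2=\delta^2\Delta.\tag{5}$$

*Proof.* Take $\alpha=\beta=1$, and let $A$ and $B$ be the point masses at $000$ and $111$. The derivatives in $\alpha$ and $\beta$ are these two point masses. Modulo them, the six derivatives in the means are the other six point masses, up to sign. This proves the first claim.

With $\pi=\alpha/s$, the third central moment of $p/s$ is

$$e\big(\pi(1-\pi)^3-(1-\pi)\pi^3\big)=e\,\pi(1-\pi)(1-2\pi),$$

which gives $K$. The quadratic form defining $\Delta$ is $\alpha\beta(A^{(2)}-B^{(2)})(A^{(3)}-B^{(3)})$ times a product of two linear forms. The determinant of these two forms is $\pm(A^{(1)}-B^{(1)})$, which gives $\Delta$. ∎

Number the blocks of the first arm by $j=1,\ldots,m$ and those of the second by $j=m+1,\ldots,2m$. Consider data for all $2m$ blocks in which the masses $s_j$ sum to one in each arm. Let $\Gamma$ be the map that sends these data to the pair of arms. By Lemma 2, and because $s_j$ is the total of block $j$, the image of the positive data has nonempty interior in the space of pairs of distributions.

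Any positive data for a single arm come from $G_m$. To see this, set $P(U=1)$ equal to the sum of the $\alpha_j$ in that arm and solve for $P(z\mid x,u)$. So one arm alone satisfies no constraint beyond normalization.

### 3.2 Two Interventional Distributions

The two arms share only the parameter $P(U=1)$. Positive data therefore come from $G_m$ exactly when

$$\delta_1+\cdots+\delta_m=\delta_{m+1}+\cdots+\delta_{2m}.\tag{6}$$

Exchanging $(\alpha_j,A_j)$ with $(\beta_j,B_j)$ leaves block $j$ unchanged and reverses the sign of $\delta_j$. Such relabeling within one context underlies the four-to-one parametrizations found by [Allman *et al.*, 2015]. Here it shows that $\Gamma$ sends positive data to a pair generated by $G_m$, with positive model parameters, whenever

$$\sum_{j=1}^{2m}\varepsilon_j\delta_j=0\quad\text{for some }\varepsilon\in\{-1,1\}^{2m}.\tag{7}$$

Write $K_j$ and $\Delta_j$ for the two polynomials of block $j$. If $Z$ had only one state, (7) would read $\delta_1^2=\delta_2^2$, and (5) would give the constraint $K_1^2\Delta_2-K_2^2\Delta_1$. In general, put $D=4^{m-1}$ and

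$$R(\delta)=\prod_{\varepsilon:\ \varepsilon_1=1}\ \sum_{j=1}^{2m}\varepsilon_j\delta_j.$$

This product has $2D$ factors and is even in each variable. Thus $R(\delta)=\tilde R(\delta_1^2,\ldots,\delta_{2m}^2)$, where $\tilde R$ is homogeneous of degree $D$. The $D$th power of each variable has coefficient $\pm1$ in $\tilde R$. Define

$$F=\Big(\prod_{j=1}^{2m}\Delta_j^D\Big)\,\tilde R\Big(\frac{K_1^2}{\Delta_1},\ldots,\frac{K_{2m}^2}{\Delta_{2m}}\Big).\tag{8}$$

This is a homogeneous polynomial of degree $(8m+2)D$. By (5), whenever all blocks have the form (4),

$$F=R(\delta)\prod_j(\alpha_j\beta_je_j)^{2D}.\tag{9}$$

So $F$ is a constraint. The next theorem says that it is essentially the only one.

**Theorem 1** *For the two arms of $G_m$, with $m\ge2$, the ideal $L$ is generated by the two normalizations, and*

$$\ker(\Psi)=L+\langle F\rangle.$$

*The least degree of a nontrivial constraint is exactly $(8m+2)4^{m-1}$.*

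The proof is in Appendix C.

### 3.3 The Size of the Constraints

A polynomial of high degree can have a short multiple, or become short in other coordinates. One might also hope for a short identity between entropies or log odds ratios of the two arms. The following theorem excludes every short identity of the form (2).

**Theorem 2** *Let $m\ge2$, and let $h(P_{X=1};P_{X=2})$ be a real analytic function on pairs of strictly positive distributions. Suppose that $h$ vanishes on every such pair generated by $G_m$, but not identically. Then its rank is greater than $2^{(m-1)(m-2)}$. In particular, every nontrivial constraint has more than $2^{(m-1)(m-2)}$ terms.*

*Proof.* The domain of $h$ is connected, and the image of the positive data has nonempty interior. So we can fix all $s_j,A_j,B_j$ in such a way that $k(\delta)=h(\Gamma(s,\delta,A,B))$ is a nonzero analytic function on the box $|\delta_j|<s_j$. The first arm depends only on $\delta_1,\ldots,\delta_m$ and the second only on the other $\delta_j$. Hence $\operatorname{rank}k\le\operatorname{rank}h$.

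Let $k_0$ be the lowest nonzero homogeneous part of the Taylor series of $k$ at $0$, and let $d$ be its degree. Since $k_0(\delta)=\lim_{\lambda\to0}\lambda^{-d}k(\lambda\delta)$, we have $\operatorname{rank}k_0\le\operatorname{rank}k$. The function $k$ vanishes on every hyperplane in (7), and therefore so does $k_0$.

Change coordinates on the first side to

$$a_0=\delta_1-\delta_2-\cdots-\delta_m,\qquad a_i=2\delta_{i+1}\quad(1\le i<m),$$

and define $b$ on the second side in the same way. The factors of $\Pi_{m-1}(a;b)$ then define distinct hyperplanes from (7). So $\Pi_{m-1}$ divides $k_0$, and Lemma 1 gives the bound. A nontrivial constraint does not vanish on all pairs of positive distributions, so it is an admissible $h$. ∎

The generic estimate quoted by [Kang and Tian, 2007] would give a cost of $2^{O(m)}$ for $G_m$. By Theorem 2, any procedure that lists the terms of even one nontrivial constraint takes $2^{\Omega(m^2)}$ steps.

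The same lower bounds hold for the non-experimental distribution $P(v)=P(x)P_x(v)$ alone. Applying $F$ to the two conditional distributions and clearing denominators gives a constraint that does not vanish on the whole simplex. Conversely, in any such constraint we can fix $P(x)$ so that a nontrivial constraint on the arms remains. This increases neither the degree nor the number of terms.

The large domain of $Z$ can also be removed. For $m=2^{n-4}$, replace $Z$ by a complete DAG on $n-4$ binary variables, each with the additional parents $X,U$ and the additional children $Y_1,Y_2,Y_3$. By the chain rule, the possible tables $P(z\mid x,u)$ are the same, so the kernel is unchanged. We obtain the following values.

| Binary observed variables | $N$ | Least degree | Number of terms exceeds |
|---|---|---|---|
| 6 | 64 | 2,176 | $2^{6}$ |
| 7 | 128 | 1,081,344 | $2^{42}$ |
| 8 | 256 | 139,586,437,120 | $2^{210}$ |

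Together with Proposition 1, this determines the worst case.

**Corollary 1** *Consider all causal BNs with $n$ binary observed variables and one binary hidden root, and all sets $\boldsymbol P_{intv}$ on which they impose a nontrivial constraint. The largest possible value of the least degree of a nontrivial constraint is $2^{\Theta(2^n)}$. The largest possible value of the least number of terms is $2^{\Theta(4^n)}$.*

### 3.4 Testing with Finite Data

In this subsection, fix $s_j=1/m$, let all means of $A_j$ be $1/3$, and let all means of $B_j$ be $2/3$.

Take nonnegative integers $w_1,\ldots,w_{2m}$ with sum $w>0$, and set $\delta_j=w_j/(2mw)$. By (9), $F$ vanishes exactly when the integers split into two parts of equal sum. So deciding whether given rational distributions satisfy $F=0$ is NP-hard when $m$ is part of the input.

Number partitioning also limits statistical tests. Draw $\theta_1,\ldots,\theta_{2m}$ independently and uniformly from $[0,1]$, and set

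$$\delta_j=\theta_j/(2m)\quad(j\le m),\qquad\delta_j=-\theta_j/(2m)\quad(j>m).\tag{10}$$

These data describe a hidden variable with $P(U=1)$ near $5/8$ in one arm and near $3/8$ in the other.

**Theorem 3** *The pair of distributions given by (10) violates $F=0$ with probability one. With probability tending to one as $m\to\infty$, it also has the following property. Every test of $G_m$ of level $\alpha_0$ that uses $t$ independent samples, divided between the arms in a fixed way, rejects this pair with probability at most $\alpha_0+4^{-m}\sqrt{mt}$.*

The proof is in Appendix D. It shows that the pair lies within total variation distance $4^{-m}$ of the model. Thus $\Omega(16^m/m)$ samples are needed for the power to exceed the level by a constant. This applies in particular to tests based on the distance from the data to the model, the kind of score proposed by [Kang and Tian, 2007].

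## 4 Causal Bayesian Network with Small C-components

Proposition 4 of [Kang and Tian, 2007] decomposes the kernel when no c-component contains an edge. Both networks in this section have that structure.

### 4.1 Selected Interventional Distributions

Consider the network

$$X_1\to Y_1\leftarrow U\to Y_2\leftarrow X_2,\tag{11}$$

where $Y_1,Y_2$ are binary and $U$ is ternary. We call the values $i$ of $X_1$ *rows* and the values $j$ of $X_2$ *columns*. The table $P_{ij}(y_1,y_2)$ is determined by its margins $\mu_i,\nu_j$ and its covariance $c_{ij}$. For fixed margins, its entries are affine functions of $c_{ij}$.

The functions of $U$ with mean zero form a plane, so the matrix $(c_{ij})$ has rank at most two. Taking $U$ uniform shows that all margins and all real matrices of rank at most two arise from real model parameters.

If every experiment $(i,j)$ is performed, the $3\times3$ minors of $(c_{ij})$ are therefore constraints of low degree. Otherwise we must eliminate the missing entries, which is the setting of the circuit polynomials of [Király *et al.*, 2013]. We use a familiar example from matrix completion, the $4\times4$ matrix with a missing diagonal, which can have two completions of rank two. Appendix E proves it in the form we need.

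**Lemma 3** *There is a polynomial map $\gamma$ from triples $(T^0,T^1,\lambda)\in\mathbb R^{2\times2}\times\mathbb R^{2\times2}\times\mathbb R^4$ to the off-diagonal entries of a $4\times4$ matrix with two properties.*

*(i) The image of $\gamma$ has nonempty interior.*

*(ii) For each $\varepsilon\in\{0,1\}$ with $T^\varepsilon$ invertible, the diagonal can be filled so that every column has the form $(v,T^\varepsilon v)$ with $v\in\mathbb R^2$.*

We join $k=2r$ copies of this pattern, using $2k+2$ rows and $4k+1$ columns. Copy $i$ occupies rows $2i-1,\ldots,2i+2$ and four columns of its own. The last column is paired with rows $1$, $2$ and $2k+1$. This specifies $12k+3$ experiments, so $N=48k+12$.

**Theorem 4** *For $r\ge1$, the network (11) imposes a nontrivial constraint on these $24r+3$ interventional distributions. Every nontrivial constraint has degree at least $4^r$ and more than $2^{r(r-1)}$ terms.*

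*Proof.* Let $\mathcal A$ be the affine space of normalized tables whose margins $\mu_i$ and $\nu_j$ agree across experiments. The $d_1\times d_2$ matrices of rank at most two form a variety of dimension $2(d_1+d_2-2)$. Here that is $12k+2$, which is less than the number of observed covariances. So some constraint does not vanish on $\mathcal A$.

Let $f$ be any such constraint. Fix margins for which $f$ is a nonzero polynomial in the covariances. Substitute $\gamma(T_i^0,T_i^1,\lambda_i)$ for the covariances of copy $i$, and $(v_1,v_2,w)$ for those of the last column. By Lemma 3(i), the result $h$ is a nonzero polynomial.

Choose $\varepsilon\in\{0,1\}^k$, and suppose that all the matrices $T_i^{\varepsilon_i}$ are invertible. Consider the plane in $\mathbb R^{2k+2}$ consisting of the vectors

$$\big(z,\ T_1^{\varepsilon_1}z,\ \ldots,\ T_k^{\varepsilon_k}\cdots T_1^{\varepsilon_1}z\big),\qquad z\in\mathbb R^2.$$

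By Lemma 3(ii), every column of every copy can be completed to a vector in this plane. So can the last column, if $w=(1,0)T_k^{\varepsilon_k}\cdots T_1^{\varepsilon_1}v$. Hence $h$ vanishes under this substitution for $w$. The $2^k$ substitutions are distinct polynomials, so $h$ is divisible by

$$H=\prod_{\varepsilon\in\{0,1\}^k}\Big((1,0)\,T_k^{\varepsilon_k}\cdots T_1^{\varepsilon_1}v-w\Big).$$

It follows that $\deg f\ge\deg_wh\ge2^k$. In particular, $L$ is the ideal of $\mathcal A$, and the polynomials $f$ under consideration are exactly the nontrivial constraints.

Put $v$ and the variables of copies $1,\ldots,r$ on one side. Put $w$ and the variables of the remaining copies on the other. Each joint space parameter depends on only one side, so $f$ has at least $\operatorname{rank}h$ terms. Now set $v=(a_0,1)$, $w=b_0$, all $\lambda_i=0$, all $T_i^0=I$, and

$$T_i^1=\begin{pmatrix}1&a_i\\0&1\end{pmatrix},\qquad T_{r+i}^1=\begin{pmatrix}1&-b_i\\0&1\end{pmatrix}\qquad(1\le i\le r).$$

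Then $H$ becomes $\Pi_r(a;b)$. Lemma 1 applies, with $\xi$ and $\eta$ the deviations of the other variables from these constant values. ∎

Three hidden states are necessary for this example. If $U$ is binary, then $(c_{ij})$ has rank at most one. View the experiments as edges between rows and columns. If they form a forest, generic covariances can be completed to rank one, and there is no nontrivial constraint. Otherwise a cycle gives a binomial in the covariances, whose degree in the joint space parameters is at most the number of experiments.

### 4.2 All Interventional Distributions

Now let $X_1,X_2,X_3$ be observed roots with $d$, $d$ and $2$ states. Let $Y_1,Y_2,Y_3$ be binary. The parents of $Y_i$ are a common binary hidden variable $U$ and the two roots other than $X_i$. The only c-component with more than one vertex is $\{Y_1,Y_2,Y_3\}$. For $\boldsymbol P_*$ there are $O(d^2)$ joint space and model parameters.

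We will find inside this kernel the ideal of the model of no three-way interaction. The cycle binomials of that ideal are classical [Diaconis and Sturmfels, 1998].

**Theorem 5** *For this network, with $d\ge2$ and $\boldsymbol P_{intv}=\boldsymbol P_*$, every generating set of $\ker(\Psi)$ has at least $d!\,(d-1)!/2$ elements.*

*Proof.* Code each $Y_i$ by $\pm1$. Introduce a variable $w_x$ for each value $x=(i,j,l)$ of the roots. Let $\mathcal T$ be the kernel of the monomial map $w_{ijl}\mapsto e^1_{jl}e^2_{il}e^3_{ij}$. It is a homogeneous ideal. Define $\rho:\mathbb R[J]\to\mathbb R[w]$ by

$$\rho(p_v^t)=\frac1{|Dm(V\setminus T)|}\begin{cases}1+w_xy_1y_2y_3&\text{if $T$ contains no $Y_i$},\\1&\text{otherwise},\end{cases}$$

where $v=(x,y)$ and $Dm$ denotes the domain. We claim that $\rho(\ker(\Psi))=\mathcal T$.

Let $\kappa_x\in\mathbb R[J]$ be the third central moment of $P_x(y)$. Then $\rho(\kappa_x)=w_x$. As in Lemma 2,

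$$\Psi(\kappa_{ijl})=\pi(1-\pi)(1-2\pi)\,e^1_{jl}e^2_{il}e^3_{ij},$$

where $\pi=P(U=1)$ and the $e$'s are the differences between the conditional means of the $Y$'s at the two states of $U$. So $f\in\mathcal T$ implies $f(\kappa)\in\ker(\Psi)$, and $\rho(f(\kappa))=f$.

For the other inclusion, take any real $e^1,e^2,e^3$. Make the roots uniform, and put $P(U=1)=\lambda^3$. Let $\sigma(1)=(1-\lambda^3)/\lambda$ and $\sigma(2)=-\lambda^2$, and use the real parameters

$$P(y_i\mid pa_i,u)=\big(1+y_i\,e^i_{pa_i}\sigma(u)\big)/2.$$

As $\lambda\to0$, the first three moments of $\sigma(U)$ tend to $0,0,1$. So (1) tends to the value of $\rho(p_v^t)$ at $w_{ijl}=e^1_{jl}e^2_{il}e^3_{ij}$. Every constraint vanishes at this limit, which proves the claim. Thus $\rho$ sends a generating set of $\ker(\Psi)$ to a generating set of $\mathcal T$.

A Hamiltonian cycle of the complete bipartite graph $K_{d,d}$ is the union of two perfect matchings $E_1$ and $E_2$. It gives the binomial

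$$\prod_{ij\in E_1}w_{ij1}\prod_{ij\in E_2}w_{ij2}-\prod_{ij\in E_1}w_{ij2}\prod_{ij\in E_2}w_{ij1}\ \in\ \mathcal T.$$

Grade $\mathbb R[w]$ by the images of monomials. A monomial in the degree of this binomial assigns a label $l\in\{1,2\}$ to each edge of the cycle, with different labels on adjacent edges. So the two displayed monomials are the only ones of that degree.

These two monomials are coprime. Hence $\mathfrak m\mathcal T$ is zero in that degree, where $\mathfrak m$ is the ideal generated by the $w_x$. Different cycles have different degrees, so $\dim\mathcal T/\mathfrak m\mathcal T$ is at least the number $d!(d-1)!/2$ of Hamiltonian cycles. Every generating set of $\mathcal T$ spans this quotient. ∎

This is consistent with the decomposition of Kang and Tian. It shows that their conclusion about feasibility needs a further assumption, such as a bound on the number of parent configurations of each c-component.

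## 5 Conclusion and Future Work

We have shown that the dimension-counting bounds on the simplest nontrivial constraint are attained, up to constants in the exponents, with one binary hidden variable and two interventional distributions. The example expresses a simple fact: the treatment does not change the distribution of the hidden variable. Its constraint is large because the hidden states can be relabeled separately in every context. We have also shown that small c-components do not by themselves make implicitization tractable.

All of these results assume fixed hidden domains. They do not give exponential lower bounds for general arithmetic circuits. It remains open to find the best constants in Corollary 1, and to characterize the graphs and experiments whose simplest nontrivial constraint has degree polynomial in the domain sizes.

### Appendix A: Proof of Lemma 1

Let $h$ be a nonzero multiple of $H$. We repeatedly replace $h$ by its part of lowest or highest degree in some set of variables. This operation respects products and never gives zero. It does not increase the rank, because the result is a pointwise limit of scalar multiples of $h$ with those variables rescaled.

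First take the part of lowest degree in $(\xi,\eta)$. It is divisible by $\Pi_r$. Fix values of $\xi$ and $\eta$ for which it remains nonzero.

Next, for $j=r,r-1,\ldots,0$ in turn, take the part of highest degree in $(a_j,b_j)$. A factor of (3) with $\max S=\max S'=j$ becomes $a_j-b_j$ at step $j$ and is unchanged at the other steps. There are $k_j=4^{j-1}$ such factors for each $j\ge1$. The factor with $S=S'=\emptyset$ remains $a_0-b_0$, and we put $k_0=1$. The final polynomial $h^*$ is therefore divisible by $\prod_j(a_j-b_j)^{k_j}$.

The polynomial $h^*$ is homogeneous in each pair $(a_j,b_j)$. So distinct terms have distinct monomials in $a$ and distinct monomials in $b$, and the rank of $h^*$ equals its number of terms. Setting all $b_j=1$ gives a polynomial $q(a)$ with the same number of terms, divisible by $\prod_j(a_j-1)^{k_j}$.

We claim that any nonzero polynomial with such a divisor has at least $\prod_j(k_j+1)$ terms. In one variable this follows from Descartes' rule of signs. In general, write

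$$q=\sum_iq_i(a_0,\ldots,a_{r-1})\,a_r^i.$$

Specializing the other variables shows that at least $k_r+1$ of the $q_i$ are nonzero. Each $q_i$ is divisible by $\prod_{j<r}(a_j-1)^{k_j}$, and the claim follows by induction. Thus

$$\operatorname{rank}h\ \ge\ 2\prod_{j=1}^r(4^{j-1}+1)\ >\ 2^{r(r-1)}.\qquad∎$$

### Appendix B: Proof of Proposition 1

Choose $J_0\subseteq J$ to be a coordinate system on the affine space defined by $L$. Every nonzero constraint in $\mathbb R[J_0]$ is nontrivial, and by assumption one exists. Take a minimal algebraically dependent family $f_0,\ldots,f_r$ among the $\Psi(p)$ with $p\in J_0$. Then $r+1\le N$.

The Jacobian of this family has rank $r$. Fix all but $r$ of the model parameters at real values for which the rank remains $r$. The Zariski closure of the image is unchanged, since it is irreducible of dimension $r$ both before and after. So the polynomial relations among the $f_j$ are unchanged.

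Let $r_i$ of the remaining parameters belong to vertex $i$. Each $f_j$ has degree at most one in the parameters of each vertex. The polynomials of degree at most $d$ in $r+1$ variables form a space of dimension $(d+1)\cdots(d+r+1)/(r+1)!$. Substituting the $f_j$ maps it into a space of dimension

$$\prod_i\binom{d+r_i}{r_i}\le\frac{(d+1)\cdots(d+r)}{\prod_ir_i!}.$$

For $d=(r+1)!/\prod_ir_i!$ the first dimension is larger. So there is a nontrivial constraint of degree at most $d$, with at most $(d+1)^{r+1}$ terms. Since $d\le(r+1)g^r$, this proves (i).

For (ii), number the vertices $0,\ldots,n$ with the hidden variable first and parents before children. Then $r_i\le2^i$ and $r+1\le2^{n+1}$. Multinomial coefficients are nondecreasing in each $r_i$, so the entropy bound gives

$$\frac{r!}{\prod_ir_i!}\le\prod_{i=0}^n\Big(\frac{2^{n+1}}{2^i}\Big)^{2^i}\le2^{2^{n+2}}.$$

Hence $d=2^{O(2^n)}$ and $(d+1)^{r+1}=2^{O(4^n)}$. ∎

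### Appendix C: Proof of Theorem 1

We work over $\mathbb C$. Let $\mathcal A$ be the affine space of pairs of normalized tables. Let $W\subseteq\mathcal A$ be the Zariski closure of the image under $\Gamma$ of the hyperplane (6). Then $W$ is irreducible. Positive data are Zariski dense in that hyperplane, so $\ker(\Psi)$ consists of the real polynomials that vanish on $W$. By (9), $F$ vanishes on $W$ but not on $\mathcal A$.

By Lemma 2, there is a nonzero polynomial $E$ in eight variables such that every table with $E\ne0$ has the form (4). We may take $E$ divisible by $\Delta$. Suppose that $p\in\mathcal A$ has $F(p)=0$ and $E(p_j)\ne0$ for all blocks $p_j$. Then (9) gives $R(\delta)=0$, and relabeling the blocks shows that $p\in W$. Hence, within $\mathcal A$,

$$\{F=0\}\ \subseteq\ W\cup\bigcup_j\{E(p_j)=0\}.\tag{12}$$

Let $Q$ be an irreducible factor of $F|_{\mathcal A}$, and suppose that it divides some $E(p_j)$. Since $m\ge2$, the eight entries of $p_j$ are part of a coordinate system on $\mathcal A$. So $Q$ depends only on $p_j$. The cubic $K$ and the irreducible quartic $\Delta$ are coprime. We can therefore fix a table $p_j$ with $Q(p_j)=0$ and $(K_j,\Delta_j)\ne(0,0)$.

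Give every other block $l$ the form (4), with $e_l\ne0$, with masses satisfying the normalizations, and with $\delta_l$ free. If $\Delta_j=0$, then (8) gives

$$F=\pm K_j^{2D}\prod_{l\ne j}\Delta_l^D.$$

If $\Delta_j\ne0$, it gives $F=R(\delta)\prod_l\Delta_l^D$, where $\delta_j$ is a square root of $K_j^2/\Delta_j$. Neither expression vanishes identically in the free $\delta_l$. This contradicts $Q(p_j)=0$.

By (12), the zero set of every irreducible factor $Q$ thus lies in $W$. It equals $W$, because $W$ is irreducible and proper. So $F|_{\mathcal A}$ is a constant times a power $Q^k$. The linear form defining (6) divides $Q\circ\Gamma$, and it divides the right side of (9) exactly once. Hence $k=1$, and $F$ generates the ideal of $W$ in $\mathcal A$. The quotient of a real polynomial by $F$ is real, so $F$ and the two normalizations generate $\ker(\Psi)$.

Finally, take all $s_j=0$ and generic $\delta_j,A_j,B_j$ in (9). This shows that the homogeneous polynomial $F$ does not vanish on the linear space parallel to $\mathcal A$. So $F|_{\mathcal A}$ has the full degree $(8m+2)D$, and every nonzero multiple has at least that degree. In particular, the normalizations generate $L$. ∎

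### Appendix D: Proof of Theorem 3

Almost surely no signed sum of the $\delta_j$ vanishes, so $F\ne0$ by (9).

We next show that some signed sum is very small, using the second moment argument of [Karmarkar *et al.*, 1986]. Put $\ell=2m$ and $\eta=\ell2^{-\ell}$. Let $C$ count the sign vectors with $\varepsilon_1=1$ and $|\sum_j\varepsilon_j\theta_j|\le\eta$. Changing the signs of the $\theta_j$ does not affect $C$, so we may take them uniform on $[-1,1]$.

Let $f_k$ be the density of a sum of $k$ such variables. It is symmetric and unimodal, and it is at most $1/2$. By the local central limit theorem, $f_k(x)=(1+o(1))c/\sqrt k$ uniformly for $|x|\le1$, where $c=\sqrt{3/(2\pi)}$. Thus

$$\mathbb EC=(1+o(1))\,2^{\ell-1}\cdot2\eta c/\sqrt\ell=(1+o(1))\,c\sqrt\ell\to\infty.$$

Two sign vectors that differ in $k$ places give sums $S+S'$ and $S-S'$, where $S$ and $S'$ are independent with densities $f_{\ell-k}$ and $f_k$. Both vectors are counted only if $|S|+|S'|\le\eta$. This has probability at most $2\eta^2f_k(0)f_{\ell-k}(0)$.

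For $|k-\ell/2|\le\ell^{2/3}$, that bound is $(1+o(1))4\eta^2c^2/\ell$. The other pairs of distinct vectors make up a fraction $\exp(-\Omega(\ell^{1/3}))$ of all pairs, and each has probability at most $\eta^2/2$. Therefore

$$\mathbb EC^2\le\mathbb EC+(1+o(1))(\mathbb EC)^2,$$

and $\Pr(C>0)\ge(\mathbb EC)^2/\mathbb EC^2\to1$.

If $C>0$, we can satisfy (7) by changing $\delta_1$ by an amount $\tau$ with $|\tau|\le\eta/(2m)=4^{-m}$. The data remain positive, so the new pair is generated by $G_m$. Only block 1 changes, by $\tau(A_1-B_1)/2$, and its original entries are at least $(A_1+B_1)/(4m)$. So the $\chi^2$ divergence of the new first arm from the original is at most

$$m\tau^2\sum_y\frac{(A_1(y)-B_1(y))^2}{A_1(y)+B_1(y)}\le2m\tau^2.$$

The Kullback–Leibler divergence for $t$ samples is then at most $2mt\tau^2$. By Pinsker's inequality, the rejection probabilities under the two pairs differ by at most $4^{-m}\sqrt{mt}$. ∎

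### Appendix E: Proof of Lemma 3

For $T=\begin{pmatrix}t_1&t_2\\t_3&t_4\end{pmatrix}$, define

$$n_1=(\det T,\,t_3,\,-t_1),\quad n_2=(\det T,\,-t_4,\,t_2),\quad n_3=(t_3,t_4,-1),\quad n_4=(t_1,t_2,-1).$$

If $T$ is invertible, deleting coordinate $l$ maps the plane $\{(v,Tv)\}$ onto the plane in $\mathbb R^3$ with normal $n_l(T)$. Let $\gamma$ assign to column $l$ the off-diagonal entries

$$c_l=\lambda_l\;n_l(T^0)\times n_l(T^1).$$

This vector is orthogonal to both normals, which proves (ii).

For (i), consider the four equations $n_l(T)\cdot c_l=0$ at

$$c_1=(1,2,1),\quad c_2=(1,1,2),\quad c_3=(0,1,1),\quad c_4=(1,0,1).$$

They reduce to $t_1=t_4=1$ and $t_2(2-t_3)=t_3(2-t_2)=0$. The solutions are $T^0=I$ and $T^1=\begin{pmatrix}1&2\\2&1\end{pmatrix}$, and the Jacobian in $T$ is nonsingular at both.

The normals at $T^0$ are $(1,0,-1)$, $(1,-1,0)$, $(0,1,-1)$ and $(1,0,-1)$. The normals at $T^1$ are $(-3,2,-1)$, $(-3,-1,2)$, $(2,1,-1)$ and $(1,2,-1)$. For each $l$, the two normals are linearly independent.

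By the implicit function theorem, all nearby columns $c_1,\ldots,c_4$ also admit two solutions with independent normals. Each $c_l$ is then a multiple of the cross product of its two normals. So a neighborhood of the chosen point lies in the image of $\gamma$. ∎
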